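# Validation Without Loss of Data: Oracle Early Stopping for Arbitrary Training Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules that compete with the best checkpoint trained on the whole sample have required structure in the training dynamics, such as a fixed kernel. We show that no such structure is needed. Let an arbitrary procedure map $n$ observations to $M$ predictive distributions. We construct a stopping time whose Hellinger error is within an absolute constant of the best high-probability error along the trajectory, down to squared errors of order $\log(M\log n)/n$. The unknown distribution need only have positive affinity with a known reference, which is automatic in classification with a known covariate law. In standard regression, classification and density models, a second rule gives such a guarantee with $O(M\log n)$ retraining runs. A third has leading constant arbitrarily close to one, and it yields asymptotically optimal excess risk in sample and out of sample. Lower bounds show that the high-probability benchmark cannot be replaced by expected risk and that the checkpoints alone do not contain enough information.

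## 1 Introduction

Deep networks are usually stopped before convergence, at a time chosen on a validation set. The theory of this practice compares the selected model with the best model trained on the *remaining* observations (Arlot and Celisse, 2010). To reach the model trained on all observations, one assumes stability or a regular learning curve. Neither property is available for general finite-width networks. The distinction can matter: ten-fold cross-validation may select an iterate that is suboptimal after refitting (Jain et al., 2026).

Yao et al. (2026) proposed to avoid the split. They represented gradient flow with a fixed training operator as prediction in a random-effects model, and estimated the training time by restricted maximum likelihood. They proved that the resulting risk, divided by the oracle risk, tends to one. Both risks include the noise variance, so that result does not compare excess risks. They left feature learning, discrete and stochastic optimization, and classification open.

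Other guarantees at the full sample size also restrict the estimators. They cover kernel iterations and networks close to them (Raskutti et al., 2014; Nguyen and Mücke, 2026), ordered smoothers (Kneip, 1994), affine estimators (Leung and Barron, 2006; Bellec, 2018; Peng, 2026), and Lipschitz estimators (Bellec and Zhang, 2021). Baraud (2011) and Baraud et al. (2014) allow arbitrary estimators, but their bounds add the cost of approximating an estimator by prespecified models. Progressive mixing (Yang, 2000) involves the risks at smaller sample sizes.

We ask whether the training time can be chosen at no cost in data when nothing is assumed about the dynamics. There are three positive answers.

- Theorem 1 is a constant-factor oracle inequality in Hellinger distance, for every training procedure and without a model for the noise.
- Theorem 2 gives such an inequality in regular models, using few calls to the training procedure.
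- Theorem 3 reduces the constant to $1+\eta$.

To our knowledge these are the first oracle inequalities at the full sample size, with a remainder of nearly parametric order, for unrestricted estimators.

The underlying observation is that distributions at Hellinger distance $b$ produce overlapping samples of size about $b^{-2}$. Fix all but that many observations. A procedure then cannot reliably recover two different distributions at distance about $b$ from each other. Locally, therefore, a reliable checkpoint is determined by the other observations. The last $b^{-2}$ observations can validate it at resolution $b$, although they were used to train it.

Several ingredients are borrowed. Selection by robust pairwise tests is due to Le Cam (1973) and Birgé (2006), and our test statistic is that of Suresh (2021). Gaussian splitting follows Nemirovski (2000). Hiding simulated observations among real ones is the idea of sample amplification (Axelrod et al., 2020; see also Feldman et al., 2026). Refitting on simulated responses is used by Efron (2004) and Wainwright (2025). One of our Markov chains resembles stochastic EM (Celeux and Diebolt, 1985), and the last step uses the potential argument for exponential weights (Littlestone and Warmuth, 1994).

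Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limitations. Proofs are in the Supplementary Materials.

## 2 Training as an Arbitrary Map from Data to Checkpoints

### 2.1 Data Model and Notation

Let $(\mathcal F,d)$ be a metric space of predictors with diameter at most $\Delta$, where $\Delta\ge1$. It contains the unknown truth $f_\star$. A *training procedure* is any measurable map from a data set $S$ of size $n$ and a random seed to checkpoints $f_1(S),\dots,f_M(S)\in\mathcal F$. Architecture, loss and optimizer are unrestricted.

We write $\widehat f_t$ for the checkpoints of the original run on the observed data. A *refit* is another run, with an independent seed, on a data set of the same size. Stopping rules may be randomized.

Our benchmark is the *oracle radius at level $s$*:
$$
r_n(s)=\sqrt{s/n}\ \vee\ \min_{t\le M}\ \inf\big\{r\geq0:\ \mathbb P\{d(\widehat f_t,f_\star)>r\}\le e^{-s}\big\}.
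$$
It is nondecreasing in $s$ and unknown to every rule below. For a given level, $t_\star$ denotes a deterministic index with $\mathbb P\{d(\widehat f_{t_\star},f_\star)>r_n(s)\}\le e^{-s}$. For $\delta\in(0,1/2]$, put
$$
J=\lceil\log_2(2\Delta\sqrt n)\rceil,\qquad \ell_\delta=\log(4MJ/\delta).
$$

### 2.2 Multiscale Comparison of Checkpoints

Fix $L\ge1$. The *scales* are the numbers $b=\Delta2^{-j}\ge\sqrt{L/n}$ with $j=0,1,\dots$, and there are at most $J$ of them. Indices $t$ and $u$ *meet* at scale $b$ if $b/2<d(\widehat f_t,\widehat f_u)\le b$. A comparison, specified below, declares at most one of them the winner.

Let $D(t)$ be the largest distance from $\widehat f_t$ to a checkpoint that it meets and does not beat, or zero if there is none. The stopping time $\widehat t$ minimizes $D$. For every $\rho\ge\sqrt{L/n}$,
$$
t_\star\text{ wins all its meetings at scales }b>\rho\quad\Longrightarrow\quad d(\widehat f_{\widehat t},\widehat f_{t_\star})\le\rho. \tag{1}
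$$
Indeed, any $u$ farther than $\rho$ from $t_\star$ meets it and loses, so $D(t_\star)\le\rho<D(u)$.

## 3 Oracle Inequalities at the Full Sample Size

### 3.1 Self-Consistency and Model-Free Early Stopping

Let $S=(z_1,\dots,z_n)$ be i.i.d. with density $f_\star$ with respect to a known $\sigma$-finite measure $\mu$ on a countably generated space. Let $\mathcal F$ contain all densities, with Hellinger distance $d^2(f,g)=1-\int\sqrt{fg}\,d\mu$ and $\Delta=1$.

This covers generative models. It covers supervised learning when $\mu$ is the product of the covariate law $P_X$ and a measure on responses. A checkpoint is then a predictive density $f(y\mid x)$.

**Condition 1 (Affinity with a reference).** There are a known density $f_0$ and a known $\Lambda\ge1$ with $\int\sqrt{f_\star f_0}\,d\mu\ge e^{-\Lambda}$.

By Jensen's inequality, it suffices that the excess log-loss of $f_0$ is at most $2\Lambda$. In classification with $K$ classes the condition always holds, with uniform $f_0$ and $\Lambda=1\vee\frac12\log K$.

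Set $L=320(\ell_\delta+2\Lambda)$ and $\gamma=1/70$. Enumerate a countable dense subset $\mathcal Q$ of the densities that satisfy Condition 1. At scale $b$, let $V$ be the last $k=\lceil L/b^2\rceil$ observations and let $T$ be the others.

**Definition 1 (Self-consistency).** A density $q\in\mathcal Q$ is *self-consistent for $t$* if, with $\widetilde V\sim q^{\otimes k}$ and a fresh seed,
$$
\mathbb P\{d(f_t(T,\widetilde V),q)>\gamma b\mid T\}\le e^{-800\Lambda L}.
$$

Go through the self-consistent densities in order, and keep each one that is farther than $2\gamma b$ from all those already kept. This gives a set $\mathcal N_t$ that depends only on $T$. The *proxy* $q_t$ is the first element of $\mathcal N_t$ within $3\gamma b$ of $\widehat f_t$, if one exists.

An index with a proxy beats an index without one. When both have proxies, $t$ beats $u$ if
$$
\sum_{z\in V}\frac{q_t(z)-q_u(z)}{q_t(z)+q_u(z)}>0\qquad(0/0=0).
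$$

**Theorem 1 (Oracle inequality for arbitrary training).** Under Condition 1, for every training procedure and every $n$,
$$
\mathbb P\{d(\widehat f_{\widehat t},f_\star)\le141\,r_n(s)\}\ge1-\delta,\qquad s=C\Lambda(\ell_\delta+\Lambda),
$$
where $C$ is an absolute constant.

Both sides refer to the procedure trained on all $n$ observations. Labels may be noiseless, noise may be heteroscedastic and of unknown form, and checkpoints may depend discontinuously on the data.

### 3.2 Early Stopping by Cross-Imputation

The preceding rule searches over all of $\mathcal Q$. In regular models, simulation can replace this search.

For real $k\in[\Delta^{-2},n]$ and $g\in\mathcal F$, let $Q_{k,g}$ be a law that can be simulated. It represents $k$ observations generated from $g$. Let $R(V,g)$ be a validation loss. Fix $\kappa\ge1$ and a nondecreasing function $\phi:[0,\infty)\to[1,\infty)$. The following conditions concern only the data model, and are imposed for all such $k$ and all $g,g'\in\mathcal F$.

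**Condition 2 (Splitting).** Without knowing $f_\star$, one can generate from $S$ independent variables $T$ and $V\sim Q_{k,f_\star}$ such that $S=\Psi_k(T,V)$ for a known map $\Psi_k$. We abbreviate $f_t(\Psi_k(T,V'))$ to $f_t(T,V')$.

**Condition 3 (Overlap).** $1+\chi^2(Q_{k,g}\,\|\,Q_{k,g'})\le\exp\{\kappa k\,d^2(g,g')\}$.

**Condition 4 (Validation loss).** For $V\sim Q_{k,f_\star}$, $Z(g)=R(V,g)-R(V,f_\star)$ and all real $\lambda$,
$$
\log\mathbb E\exp\big[\lambda k\{Z(g)-d^2(g,f_\star)\}\big]\le\lambda^2\phi(|\lambda|)\,k\,d^2(g,f_\star).
$$

**Condition 5 (Partial refreshing).** For $h\in[\Delta^{-2},k]$ there is a known randomized map $V\mapsto(V',W)$, depending on $g$, with the following property. If $V\sim Q_{k,f_\star}$, then $W\sim Q_{h,f_\star}$ is independent of $V'$, and
$$
1+\chi^2(\mathrm{Law}(V')\,\|\,Q_{k,f_\star})\le\exp\{\kappa h^2d^2(g,f_\star)/k\}.
$$

Section S2 verifies these conditions in three examples.

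**Example 1 (Fixed design).** Let $\boldsymbol y\sim N(f_\star(\boldsymbol X),\sigma^2\boldsymbol I)$ with $\sigma$ known, and let $d(f,g)=\|f(\boldsymbol X)-g(\boldsymbol X)\|/(\sigma\sqrt n)$. Then $\kappa=1$ and $\phi\equiv2$.

**Example 2 (Random design).** The covariates are i.i.d. from a known $P_X$. Given $x$, the response is Bernoulli, Poisson, or Gaussian with known variance, and has mean $f_\star(x)$. Predictors take values in a compact interval $I$ interior to the set of possible means, and $d(f,g)=\|f-g\|_{L_2(P_X)}/|I|$. Thus $d^2$ is proportional to the out-of-sample excess risk under squared error.

**Example 3 (Densities).** Here $\mu$ is a probability measure, densities take values in a compact interval $I\subset(0,\infty)$, and $d(f,g)=\|f-g\|_{L_2(\mu)}/|I|$.

At scale $b$, split the data with $k=L/b^2$. For each $u$, draw $\widetilde V_u\sim Q_{k,\widehat f_u}$ and refit to obtain $g_{t|u}=f_t(T,\widetilde V_u)$. Define
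$$
\mathrm{CV}_{t|u}=\begin{cases}R(V,g_{t|u}),& d(g_{t|u},\widehat f_t)\le b/8,\\ \infty,&\text{otherwise.}\end{cases}
$$
Index $t$ beats $u$ if $\mathrm{CV}_{t|u}<\mathrm{CV}_{u|t}$.

Each checkpoint is thus retrained on data imputed by its *rival*. An accurate checkpoint survives this. An inaccurate one receives nearly correct imputations, which remove its dependence on $V$.

**Theorem 2 (Cross-imputation).** Under Conditions 2–4, with $L$ a suitable constant multiple of $\ell_\delta$, this rule uses at most $MJ$ refits. For every training procedure,
$$
\mathbb P\{d(\widehat f_{\widehat t},f_\star)\le C\,r_n(C\ell_\delta)\}\ge1-\delta .
$$

Here and below, constants depend only on $\kappa$ and $\phi$.

### 3.3 Prediction Optimality

**Theorem 3 (Leading constant near one).** Assume Conditions 2–5, and let $\eta,\delta\in(0,1/2]$. The following hold for every training procedure.

(a) Let $s=C\eta^{-4}\ell_\delta$. With at most $e^s$ refits one can select a checkpoint $\widehat g$ of a refit such that
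$$
\mathbb P\{d(\widehat g,f_\star)\le(1+\eta)r_n(s)\}\ge1-\delta .
$$

(b) Let $s=(\ell_\eta/\eta)^C$. With at most $e^s$ refits one can select a stopping time $\widehat t$ for the original run such that
$$
\mathbb P\{d(\widehat f_{\widehat t},f_\star)\le(1+\eta)r_n(s)\}\ge1-\eta .
$$

**Corollary 1 (Asymptotically optimal excess risk).** Assume Conditions 2–5 with $\kappa$ and $\phi$ fixed. Let $\mathcal E_n=\min_t\mathbb E\,d^2(\widehat f_t,f_\star)$ be attained at $t_n$. Suppose that, for some $c,K>0$,
$$
M+\log\Delta\le(\log n)^K,\qquad n\mathcal E_n\ge\log n,\qquad \mathrm{var}\{d^2(\widehat f_{t_n},f_\star)\}\le n^{-c}\mathcal E_n^2 .
$$
Then the rule of Theorem 3(b) with $\eta=1/\log\log n$ uses $n^{o(1)}$ refits and satisfies
$$
d^2(\widehat f_{\widehat t},f_\star)\le\{1+o_p(1)\}\,\mathcal E_n .
$$

**Remark 1 (Comparison with fixed-operator training).** Corollary 1 asks only that the loss of one checkpoint concentrates. Fixed-operator gradient flow, projected onto a convex $\mathcal F$, is 1-Lipschitz in $\boldsymbol y$. In Example 1 the Gaussian Poincaré inequality therefore bounds the variance by $4\mathcal E_n/n$. The variance condition then holds whenever $n\mathcal E_n$ grows polynomially.

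### 3.4 Limits of Full-Sample Early Stopping

**Proposition 1.**

(a) Let $p$ be prime and $M=2p^j$ with $0\le j\le n$. There is a model satisfying Condition 1 with $\Lambda=1\vee\frac12\log p$, and a procedure, with the following properties. For every $f_\star$ in the model, some fixed checkpoint equals $f_\star$ with probability at least $1-4/(Mp)$. Yet every estimator has, for some $f_\star$, Hellinger error at least $1/3$ with probability at least $1/2$.

(b) In Example 1 with $n$ large and even, there is a procedure with $M=2$ such that every stopping rule satisfies, for some $f_\star$ and an absolute $c>0$,
$$
\mathbb P\{d(\widehat f_{\widehat t},f_\star)\ge\sqrt2\,r_n(\log n)\}\ge c/\sqrt{\log n}.
$$

(c) In Example 1 with $M=2$, consider any rule that sees only the data and the original checkpoints. For some procedure and some $f_\star$, one checkpoint always equals $f_\star$, while $d^2(\widehat f_{\widehat t},f_\star)\geq1/(2\sqrt n)$ with probability at least $3/8$.

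By (a), the level in Theorem 1 must be at least of order $\log M+\Lambda$. For fixed $\Lambda$ and $\delta$, its order is therefore optimal up to the $\log\log n$ term. Taking $p=2$ shows that an oracle inequality for expected losses with vanishing remainder needs a factor of order $M$, even in binary classification.

Part (b) shows that Theorem 3(a) cannot hold for checkpoints of the original run. Part (c) shows that access to the training procedure is necessary.

## 4 Discussion

The sample-preserving choice of training time sought by Yao et al. (2026) is possible without a fixed kernel or a squared-error training loss. It follows from the accuracy of the best checkpoint alone.

The results concern statistical cost, and they do not save computation. The rule of Theorem 1 is not an efficient algorithm, the other rules retrain the model, and the constants are large. Theorems 2 and 3 require a known response family, whereas Yao et al. allow unknown sub-Gaussian errors. The supervised out-of-sample results use $P_X$; Section S6 shows that some information about it is necessary. It remains open whether a leading constant near one can be reached with as few refits as in Theorem 2.

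---

# Supplementary Materials

We use the standard inequalities
$$
\int dP\wedge dQ\ge\tfrac12\Big(\int\sqrt{dP\,dQ}\Big)^2\ge\tfrac12e^{-\mathrm{KL}},\qquad 2\,\mathrm{TV}^2\le\mathrm{KL}\le\log(1+\chi^2).
$$

## S1 Proof of Theorem 1

**Lemma S1 (Robust test).** Let $q,q'$ be fixed densities with $d(q,f_\star)\le d(q,q')/8$, and let $\psi=(q'-q)/(q'+q)$. For $V\sim f_\star^{\otimes k}$,
$$
\mathbb P\Big\{\sum_{z\in V}\psi(z)\ge0\Big\}\le e^{-kd^2(q,q')/50}.
$$

*Proof.* Put $\Gamma=\int(q-q')^2/(q+q')\ge2d^2(q,q')$. Then $\int\psi q=-\Gamma/2$, $\int\psi^2q\le\Gamma$, and $\|\sqrt{f_\star}-\sqrt q\|_2\le\sqrt\Gamma/8$. Since $|\psi|\le1$, we have $\|\psi\sqrt{f_\star}\|_2\le9\sqrt\Gamma/8$. Cauchy–Schwarz then gives $\int\psi(f_\star-q)\le17\Gamma/64$. Using $e^v\le1+v+v^2$ for $|v|\le1$,
$$
\mathbb Ee^{\psi/10}\le1-\tfrac{15}{640}\Gamma+\tfrac{81}{6400}\Gamma\le e^{-\Gamma/100}.
$$
Markov's inequality finishes the proof. ∎

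**Lemma S2 (Local uniqueness).** For every $T$, $t$ and scale $b$, the set $\mathcal N_t$ has at most $2e^{2\Lambda}$ elements within $2b$ of $f_\star$. It has at most one element within $b/20$ of $f_\star$.

*Proof.* Let $q\ne q'$ belong to $\mathcal N_t$, and write $a=\int\sqrt{qq'}$. No output is within $\gamma b$ of both. Self-consistency therefore gives
$$
\tfrac12a^{2k}\le\int q^{\otimes k}\wedge q'^{\otimes k}\le2e^{-800\Lambda L}.
$$
As $kb^2\le2L$, this forces $a\le e^{-192\Lambda b^2}$.

If $b\le1/8$, then $d^2(q,q')=1-a>16b^2$. At most one element then lies within $2b$ of $f_\star$.

If $b>1/8$, then $a\le e^{-2\Lambda}/2$, so $d^2(q,q')>1/2$ and the second claim holds. For $N$ distinct elements $q_1,\dots,q_N$, projection onto $\sqrt{f_0}$ gives
$$
N^2e^{-2\Lambda}\le\Big\|\sum_i\sqrt{q_i}\Big\|_2^2\le N+N^2e^{-2\Lambda}/2 .
$$
Hence $N\le2e^{2\Lambda}$. ∎

*Proof of Theorem 1.* Take $s=801\Lambda L$ and $r=r_n(s)$. Except with probability $e^{-s}$, we have $d(\widehat f_{t_\star},f_\star)\le r$. Fix a scale $b>140r$, so that $2r<\gamma b$.

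Choose $q_\star\in\mathcal Q$ with $d(q_\star,f_\star)\le r$ and $\mathrm{TV}(q_\star^{\otimes n},f_\star^{\otimes n})\le e^{-s}$. For $\widetilde V\sim q_\star^{\otimes k}$,
$$
\mathbb P\{d(f_{t_\star}(T,\widetilde V),q_\star)>\gamma b\}\le2e^{-s}.
$$
By Markov's inequality, $q_\star$ is self-consistent for $t_\star$ except with probability $2e^{-\Lambda L}$. When it is, some element of $\mathcal N_{t_\star}$ is within $2\gamma b$ of $q_\star$, and hence within $3\gamma b$ of $\widehat f_{t_\star}$. So $t_\star$ has a proxy, and $d(q_{t_\star},f_\star)\le3.5\gamma b=b/20$.

If $u$ meets $t_\star$ at scale $b$ and has a proxy, then
$$
d(q_u,f_\star)\le2b,\qquad d(q_u,q_{t_\star})\ge b/2-6\gamma b\ge0.4b .
$$
By Lemma S2, the pair $(q_{t_\star},q_u)$ therefore belongs to a list of at most $2Me^{2\Lambda}$ pairs determined by $T$ and $f_\star$. Every pair on the list satisfies the hypothesis of Lemma S1. Since $V$ is independent of $T$, each test on the list errs with probability at most $e^{-L/320}$.

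Summing over scales, $t_\star$ wins all its meetings at scales above $140r$, except with probability at most
$$
e^{-s}+2Je^{-\Lambda L}+2MJe^{2\Lambda-L/320}\le\delta .
$$
Now apply (1) and the triangle inequality. ∎

## S2 Verification of the Examples

*Example 1.* Let $Q_{k,g}=N(g(\boldsymbol X),(n/k)\sigma^2\boldsymbol I)$. With an independent standard normal vector $\xi$, set
$$
V=\boldsymbol y+\sigma\sqrt{n/k-1}\,\xi,\qquad T=\boldsymbol y-(k/n)V .
$$
These are jointly Gaussian and uncorrelated, which gives Condition 2. Condition 3 holds with equality for $\kappa=1$. For $R(V,g)=\|V-g(\boldsymbol X)\|^2/(n\sigma^2)$ we have $Z(g)\sim N(d^2,4d^2/k)$, where $d=d(g,f_\star)$. This gives Condition 4.

For Condition 5, take $W=V+\sigma\sqrt{n/h-n/k}\,\xi'$ and $V'=V+(h/k)(\widetilde W-W)$, where $\xi'$ is standard normal and $\widetilde W\sim Q_{h,g}$, both drawn independently. Then $V'$ is independent of $W$. Its law is $Q_{k,f_\star}$ shifted by $(h/k)(g-f_\star)(\boldsymbol X)$.

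*Examples 2 and 3.* Here $\Delta=1$. Let $P_g$ be the law of one observation, $k'=\lceil k\rceil\le2k$, and $Q_{k,g}=P_g^{\otimes k'}$. Let $V$ be the last $k'$ observations.

For means $u$ and $v$, the Bernoulli, Poisson and Gaussian $\chi^2$ divergences are
$$
\frac{(u-v)^2}{v(1-v)},\qquad e^{(u-v)^2/v}-1,\qquad e^{(u-v)^2/\sigma^2}-1 .
$$
For densities the divergence is $\int(g-g')^2/g'$. In each case $\chi^2(P_g\|P_{g'})\le Kd^2(g,g')$ for a constant $K$, and Condition 3 follows.

Let $|I|^2R(V,g)$ be the average over $V$ of $(y-g(x))^2$ in Example 2, and of $\|g\|_2^2-2g(z)$ in Example 3. Then $Z(g)$ is an average of $k'$ independent copies of a variable $\zeta$ with mean $d^2$. Predictors are bounded, and responses have uniformly bounded exponential moments of every order. Hence $\mathbb E[\zeta^2e^{\lambda|\zeta|}]\le\phi(\lambda)d^2$ for $\lambda\geq0$ and some finite nondecreasing $\phi\geq1$. It follows that $\log\mathbb Ee^{\nu(\zeta-d^2)}\le\nu^2\phi(|\nu|)d^2$. Taking $\nu=\lambda k/k'$ gives Condition 4.

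For Condition 5, choose a uniform set $B$ of $h'=\lceil h\rceil$ positions. Let $W$ be the observations in those positions, and form $V'$ by replacing them with draws from $P_g$. Then $W\sim Q_{h,f_\star}$ is independent of $V'$. With $B'$ an independent copy of $B$,
$$
1+\chi^2(\mathrm{Law}(V')\|Q_{k,f_\star})\le\mathbb E(1+Kd^2)^{|B\cap B'|}\le(1+Kd^2h'/k')^{h'}\le e^{4Kh^2d^2/k}.
$$
The middle step uses the fact that the hypergeometric moment generating function is bounded by the binomial one (Hoeffding, 1963, Theorem 4).

## S3 Proof of Theorem 2

**Lemma S3 (Transfer).** Let $m\in\mathcal F$ be a function of a random element $H$. Given $H$, let $\widetilde V\sim Q_{k,m}$. Let $V^\circ\sim Q_{k,f_\star}$ be independent of $H$. For every measurable $E$ and every $a\geq0$,
$$
\mathbb P\{(H,\widetilde V)\in E,\ d(m,f_\star)\le a\}\le e^{\kappa ka^2/2}\,\mathbb P\{(H,V^\circ)\in E\}^{1/2}.
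$$

*Proof.* Change measure conditionally on $H$, then apply Cauchy–Schwarz and Condition 3. ∎

We call a refit on $(T,V^\circ)$ *ideal*. It has the law of the original run and is independent of $V$.

Write $\phi_1=\phi(1)$, $c_0=1/(256\phi_1)$ and $\lambda_0=32(4\kappa+2)$. Choose a constant $\gamma\in(0,1/16]$ with
$$
\kappa\gamma^2\le c_0/2,\qquad \gamma^2\{\lambda_0+\lambda_0^2\phi(\lambda_0)\}\le1 .
$$
Set $L=4\ell_\delta/c_0$, $s=(4\kappa+1)L$ and $r=r_n(s)$.

Fix a scale $b>r/\gamma$, and recall that $kb^2=L$. Chernoff's bound and Condition 4, with $\lambda=\lambda_0$ and $\lambda=-1/(4\phi_1)$ respectively, give for fixed $g$
$$
\begin{aligned}
d(g,f_\star)\le\gamma b&\ \Longrightarrow\ \mathbb P\{Z(g)\ge b^2/32\}\le e^{-s},\\
d(g,f_\star)\ge b/4&\ \Longrightarrow\ \mathbb P\{Z(g)\le b^2/32\}\le e^{-c_0L}.
\end{aligned}
$$
By independence, these bounds apply conditionally to ideal refits. For each $u$, Lemma S3 now bounds three events.

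1. The event that $d(\widehat f_u,f_\star)\le2b$ and $d(g_{t_\star|u},f_\star)>r$ has probability at most $e^{2\kappa L-s/2}=e^{-L/2}$.
2. The event that $d(\widehat f_u,f_\star)\le2b$, $d(g_{t_\star|u},f_\star)\le r$ and $Z(g_{t_\star|u})\ge b^2/32$ has probability at most $e^{-L/2}$.
3. The event that $d(\widehat f_{t_\star},f_\star)\le r$, $d(g_{u|t_\star},f_\star)\ge b/4$ and $Z(g_{u|t_\star})\le b^2/32$ has probability at most $e^{\kappa\gamma^2L/2-c_0L/2}\le e^{-c_0L/4}$.

With probability at least $1-4MJe^{-c_0L/4}=1-\delta$, we have $d(\widehat f_{t_\star},f_\star)\le r$ and none of these events occurs for any $u$ or any such scale.

Suppose this holds and $u$ meets $t_\star$ at scale $b$. Then $d(\widehat f_u,f_\star)\le2b$. Hence $d(g_{t_\star|u},\widehat f_{t_\star})\le2r\le b/8$ and $Z(g_{t_\star|u})<b^2/32$. If $\mathrm{CV}_{u|t_\star}$ is finite, then $d(g_{u|t_\star},f_\star)\ge b/2-b/8-r>b/4$, so $Z(g_{u|t_\star})>b^2/32$. In either case $t_\star$ wins. By (1), $d(\widehat f_{\widehat t},f_\star)\le(1+1/\gamma)r$. ∎

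## S4 Proof of Theorem 3

Fix $g$ and $x>0$, and write $d=d(g,f_\star)$. Condition 4 with $|\lambda|=1\wedge(\sqrt{x/k}/d)$ gives
$$
\mathbb P\{|Z(g)-d^2|>v(d+v)\}\le2e^{-x},\qquad v=2\phi_1\sqrt{x/k}. \tag{S1}
$$

We first construct an accurate predictor that has forgotten $V$.

**Lemma S4 (Forgetting).** There is a constant $A\ge2$ with the following property. Let $L\ge\log(4MJ)$, and split the data with $k=L/b^2\in[\Delta^{-2},n]$. With at most $e^{AL}$ refits, and without using the seed of the original run, one can compute $m\in\mathcal F$. If $r_n(AL)\le b$, then $m$ can be coupled with a variable $m^\circ$ such that
$$
(T,m^\circ)\text{ is independent of }V,\qquad d(m^\circ,f_\star)\le Ab,\qquad \mathbb P(m\ne m^\circ)\le e^{-L}.
$$

*Proof.* Let $C_1\ge1$ be the constant of Theorem 2. Put $a=C_1b$, $U=\kappa ka^2=\kappa C_1^2L$ and $A=21\kappa C_1^3$. Let $G$ be the estimator that runs the procedure afresh and returns the checkpoint selected by Theorem 2 with $\delta=e^{-20U}$. Then $\ell_\delta\le21U$, so
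$$
\mathbb P\{d(G(S),f_\star)>a\}\le e^{-20U}.
$$
Start from $m_0=G(S)$ and iterate
$$
\widetilde V_i\sim Q_{k,m_{i-1}},\qquad m_i=G(T,\widetilde V_i).
$$
Return $m=m_N$, where $N=\lceil e^{6U}\rceil$. This takes at most $(N+1)(MJ+1)\le e^{AL}$ refits.

For the analysis, run a second chain $m_i'$ from $m_0'=f_\star$ with the same $T$. At each step, couple the simulated data maximally and share the randomness of $G$. Given the whole past, the transition of the second chain depends only on $(T,m_{i-1}')$. Thus $(T,m_N')$ is independent of $V$.

Consider the ball of radius $a$ about $f_\star$. By Lemma S3, a given chain leaves it at a given step with probability at most $e^{U/2-10U}$. While both chains are inside it, Condition 3 shows that each step merges them with conditional probability at least $e^{-4U}/2$. Once merged, they stay together. The probability of an exit or of no merger is therefore at most
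$$
e^{-20U}+2Ne^{-9.5U}+\exp(-e^{2U}/2)\le e^{-U}\le e^{-L}.
$$
Let $m^\circ=m_N'$ if this point is in the ball, and let $m^\circ=f_\star$ otherwise. ∎

*Proof of part (a).* By rescaling $\eta$, it suffices to obtain the factor $1+10\eta$ for $\eta\le1/6$. Let $L=36\phi_1^2\ell_\delta/\eta^4$, $s=(\kappa A^2+2)L$ and $r=r_n(s)$. We may assume $r<\Delta$.

Consider the at most $J$ values $c=\Delta2^{-j}\ge\eta\sqrt{L/n}$. For each, apply Lemma S4 with $b=c/\eta$, and refit on $(T,\widetilde V)$ with $\widetilde V\sim Q_{k,m}$. Let $g_c$ minimize $R(V,\cdot)$ among the checkpoints of this refit. At most $e^s$ refits are used in all.

Suppose $c\ge\eta r$. At a cost of $e^{-L}$ in probability, replace $m$ by $m^\circ$. The refit is then independent of $V$. By Lemma S3, its checkpoint $t_\star$ is within $r$ of $f_\star$, except with probability $e^{-L}$.

Apply (S1) to all $M$ checkpoints with $x=\ell_\delta$, for which $v=\eta c/3$. Writing $d=d(g_c,f_\star)$, we obtain $d^2-v(d+v)\le r^2+v(r+v)$, and so $d\le r+3v$. A union bound shows that, with probability at least $1-\delta$,
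$$
d(g_c,f_\star)\le r+\eta c\qquad\text{for all }c\ge\eta r. \tag{S2}
$$

Start from $g_\Delta$ and go through $c$ in decreasing order. Replace the current predictor by $g_c$ whenever their distance is at most $c$. Call the result $\widehat g$.

On the event (S2), every replacement with $c\ge4r$ is made, because $d(g_c,g_{2c})\le2r+3\eta c\le c$. Hence the current predictor equals $g_c$ at some $c\in[r,8r)$. From then until $c$ falls below $\eta r$, its error is at most $(1+8\eta)r$, by (S2). The remaining moves have total length less than $2\eta r$. ∎

To return to the original run, we embed it in a nearly stationary sequence of runs.

**Lemma S5 (Selection at a known scale).** Let $\alpha\in(0,1/2]$, $w=\ell_\alpha/\alpha$ and $s=Cw^{16}$. For each $b\in[\sqrt{s/n},\Delta/\alpha]$ there is a rule $t_b$ using at most $e^s$ refits such that, if $r=r_n(s)\le b$,
$$
\mathbb P\{d^2(\widehat f_{t_b},f_\star)>r^2+\alpha b^2\}\le C\alpha .
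$$

*Proof.* Put $C_2=(16\phi_1A)^2$, $L=\kappa A^2C_2^2w^{16}$ and $s=2AL$. Set
$$
k=L/b^2,\quad h=C_2w^3/b^2,\quad B=Ab,\quad \beta=2w/b^2,\quad N=\lceil w^2\rceil .
$$
Then $\Delta^{-2}\le h\le k\le n$.

*The rule.* Obtain $T$, $V$ and $m$ from Lemma S4. Starting from $V_0=V$, apply Condition 5 repeatedly with $g=m$, so that $V_{i-1}\mapsto(V_i,W_i)$. For $i\ge1$ let $f_t^{(i)}=f_t(T,V_i)$ be refits, and let $f_t^{(0)}=\widehat f_t$. Define
$$
\begin{aligned}
\mathcal L_t^{(i)}&=B^2\wedge\{d^2(f_t^{(i)},f_\star)-d^2(m,f_\star)\},\\
\widehat{\mathcal L}_t^{(i)}&=B^2\wedge\{R(W_i,f_t^{(i)})-R(W_i,m)\}\qquad(i\geq1).
\end{aligned}
$$
Draw $j$ uniformly from $\{1,\dots,N\}$. Then draw $t_b$ with probabilities
$$
\widehat\pi_t\propto\exp\Big(-\beta\max_{1\le i\le j}\widehat{\mathcal L}_t^{(i)}\Big).
$$

*Near stationarity.* At a cost of $e^{-L}\leq\alpha$, replace $m$ by $m^\circ$, and condition on $(T,m^\circ)$. Then $|\mathcal L_t^{(i)}|\le B^2$, and $(V_i)$ is a homogeneous Markov chain with $V_0\sim Q_{k,f_\star}$. By Condition 5, the laws of $V_0$ and $V_1$ differ in total variation by at most
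$$
\tau=hB\sqrt{\kappa/k}=w^{-5}.
$$
The same bound holds for the laws of $(\mathcal L^{(i)})_{i\ge0}$ and $(\mathcal L^{(i+1)})_{i\ge0}$, because all runs have independent seeds. Also, the law of $V_i$ is within $i\tau$ of $Q_{k,f_\star}$.

*Estimation of the losses.* If $V_{i-1}$ had law exactly $Q_{k,f_\star}$, then $W_i$ would be independent of the $i$th refit. Inequality (S1) would then apply to $m$ and to each $f_t^{(i)}$, with size $h$, $x=w$ and $v=b/(8Aw)\le B/10$.

On the resulting event, consider two cases. If $d(f_t^{(i)},f_\star)\le2B$, then $|\widehat{\mathcal L}_t^{(i)}-\mathcal L_t^{(i)}|\le4vB=1/\beta$. If the distance exceeds $2B$, both truncated quantities equal $B^2$. Therefore, except with probability
$$
N\{2(M+1)e^{-w}+e^{-s}+2N\tau\}\le C\alpha,
$$
we have, for all $t$ and all $1\le i\le N$,
$$
|\widehat{\mathcal L}_t^{(i)}-\mathcal L_t^{(i)}|\le1/\beta,\qquad d(f_{t_\star}^{(i)},f_\star)\le r. \tag{S3}
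$$

Put $U_t=\max_{1\le i\le j}\mathcal L_t^{(i)}$ and $\pi_t\propto e^{-\beta U_t}$. On (S3) we have $\widehat\pi_t\le e^2\pi_t$. Moreover,
$$
\pi\{t:U_t>U_{t_\star}+\ell_\alpha/\beta\}\le Me^{-\ell_\alpha}\le\alpha .
$$

*The original run.* For $i\leq j$ define
$$
\Phi_{i,j}=\log\Big\{\frac1M\sum_t\exp\big(-\beta\max_{i\le l\le j}\mathcal L_t^{(l)}\big)\Big\}\in[-\beta B^2,\beta B^2].
$$
Since $-\log y\ge1-y$,
$$
\Phi_{1,j}-\Phi_{0,j}=-\log\sum_t\pi_te^{-\beta(\mathcal L_t^{(0)}-U_t)_+}\ge(1-e^{-1})\,\pi\{t:\mathcal L_t^{(0)}>U_t+1/\beta\}.
$$
For fixed $j$, near stationarity gives $\mathbb E\Phi_{0,j}\ge\mathbb E\Phi_{1,j+1}-2\beta B^2\tau$. Averaging over $j$ and telescoping, the left side has expectation at most $2\beta B^2(1/N+\tau)\le C\alpha$.

Combining these bounds, with probability at least $1-C\alpha$,
$$
\mathcal L_{t_b}^{(0)}\le U_{t_\star}+2\ell_\alpha/\beta\le r^2-d^2(m,f_\star)+\alpha b^2<B^2 .
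$$
The truncation is thus inactive, and the claim follows. ∎

*Proof of part (b).* Let $\alpha=\eta^5/18$. Take $s$ at least as large as the levels in Lemma S5 and in part (a) with $\delta=\eta$. Write $r=r_n(s)$.

Compute $\widehat g$ from part (a). Let $\widehat f_{t_0}$ be the original checkpoint nearest to $\widehat g$, at distance $\varrho$. If $\varrho=0$, return $t_0$. Otherwise let $b$ be the integer power of two in $[\varrho/\eta^2,2\varrho/\eta^2)$, and note that $b\le\Delta/\alpha$. Return $t_b$ if $b\ge\sqrt{s/n}$ and $d(\widehat f_{t_b},\widehat g)\le\varrho/\eta$. In all other cases return $t_0$.

Regard the auxiliary randomness for every $b$ as drawn in advance. The deterministic interval $[r,6r/\eta^2]$ contains at most $C/\eta$ powers of two, and $\alpha b^2\le2\eta r^2$ for each of them. So with probability at least $1-C\eta$, all of the following hold:

- $d(\widehat g,f_\star)\le(1+\eta)r$;
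- $d(\widehat f_{t_\star},f_\star)\le r$, and hence $\varrho\le3r$;
- $d(\widehat f_{t_b},f_\star)\le(1+\eta)r$ for each of these powers of two with $b\leq\Delta/\alpha$.

If $\varrho<\eta^2r$, either possible output is within $\eta r$ of $\widehat g$, so its error is at most $(1+2\eta)r$.

If $\varrho\ge\eta^2r$, the chosen $b$ lies in the interval above, so $t_b$ has error at most $(1+\eta)r$. If $t_b$ is rejected, then $\varrho<\eta\,d(\widehat f_{t_b},\widehat g)\le3\eta r$, and $t_0$ has error at most $(1+4\eta)r$.

Replacing $\eta$ by $\eta/C$ gives the stated bound. The level and the logarithm of the number of refits are both at most $(\ell_\eta/\eta)^C$. ∎

## S5 Proof of Corollary 1

With $\eta=1/\log\log n$, the level in Theorem 3(b) is $s=(\log\log n)^{O(1)}=o(\log n)$. Hence $e^s=n^{o(1)}$ and $s/n=o(\mathcal E_n)$. For large $n$, Chebyshev's inequality gives
$$
\mathbb P\{d^2(\widehat f_{t_n},f_\star)>(1+n^{-c/4})\mathcal E_n\}\le n^{-c/2}\le e^{-s}.
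$$
Thus $r_n^2(s)\le\{1+o(1)\}\mathcal E_n$, and Theorem 3(b) applies. ∎

## S6 Proof of Proposition 1

*(a)* Let $x$ be uniform on $\mathbb F_p^{n+1}$ and let $y=\langle\theta,x\rangle$. Each such law has affinity $p^{-1/2}$ with the uniform law. Restrict $\theta$ to $M$ distinct cosets of a fixed subspace of dimension $n-j$. Checkpoint $t$ is the law given by a parameter in coset $t$, chosen to fit the data if possible.

The checkpoint of the correct coset can fail only if some line in the subspace is orthogonal to all $n$ covariates. This has probability at most $p^{-j}/(p-1)\le4/(Mp)$.

There are $2p^n$ parameters and only $p^n$ label vectors. Under the uniform prior, no estimator therefore identifies $\theta$ with probability above $1/2$. Distinct parameters give laws at Hellinger distance $\sqrt{1-1/p}>2/3$, which proves the claim.

The same example shows why information about $P_X$ is needed. Regard the pair $(x,y)$ as a covariate, and attach to it a label that is always zero. Let each checkpoint predict zero on its fitted hyperplane and one elsewhere. With $M=2$ and $p$ large, one checkpoint is perfect with probability arbitrarily close to one. Yet a rule that does not know $\theta$ selects, with prior probability at least $1/2$, a checkpoint whose error rate is $1-1/p$.

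*(b)* Take $\sigma=1$, and define $D$ by $\mathbb P\{N(0,1)>D\}=2/n$, so that $D^2\sim2\log n$. Let $f_\star(\boldsymbol X)=De_i$, where $e_i$ is a coordinate vector. Let $i_1$ and $i_2$ maximize the coordinates of $\boldsymbol y$ over the first and second halves. Set $\widehat f_1=-De_{i_2}$ and $\widehat f_2=-De_{i_1}$.

One fixed checkpoint is always at Euclidean distance $\sqrt2D$ from the truth, so $r_n(\log n)\le\sqrt2D/\sqrt n$. A checkpoint equal to $-De_i$ is at distance $2D$.

Under the uniform prior on $i$, the posterior is proportional to $e^{Dy_i}$. The smallest achievable probability of selecting $-De_i$ is therefore the probability that $y_i$ is the largest coordinate in its half but is below the maximum of the other half. This occurs on the intersection of three independent events:

- $y_i\in[D,D+1/D]$, which has probability at least $c/D$;
- the rest of its half is below $D$, which has probability at least $1/e$;
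- some coordinate of the other half exceeds $D+1/D$, which has probability at least $c$.

The product is at least a constant multiple of $1/\sqrt{\log n}$.

*(c)* Take $\sigma=1$, $\tau^2=1/(2\sqrt n)$ and $\widehat f_1=0$. In the first scenario, $\theta$ is uniform on $\{-\tau,\tau\}^n$, the truth is $\theta$, and $\widehat f_2\equiv\theta$. In the second scenario, the truth is zero, and $\widehat f_2$ is drawn from the posterior of $\theta$ given $\boldsymbol y$ computed under the first scenario.

The two laws of $(\boldsymbol y,\widehat f_1,\widehat f_2)$ differ only through the marginal law of $\boldsymbol y$. For these marginals, $1+\chi^2=\cosh(\tau^2)^n\le e^{1/8}$, so the total variation distance is at most $1/4$. The rule therefore picks the wrong checkpoint with probability at least $3/8$, either in the second scenario or for some fixed $\theta$ in the first. The wrong checkpoint has squared error $\tau^2$. ∎
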